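\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Remark}{\medskip\noindent{\bf Remark.} }
\newcommand{\Proof}{\medskip\noindent{\bf Proof.} }

\begin{document}
\title{Solvable sources and their limit laws for the multi-layer
polynuclear growth model in a half space}
\author{Claude}
\date{Autonomous unpublished manuscript}
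\maketitle

\begin{abstract}
We study the discrete multi-layer polynuclear growth model in a half space
with a source that is solvable, in the sense that it preserves the
non-intersecting path form of the measure. Such a source may depend on the
lower layers and is encoded by a power series $g$. For a fixed solvable
source, the height at the origin converges in distribution under the
standard KPZ scaling if and only if $g$ is analytic in the unit disc and
varies regularly at $1$. The limit depends only on the index
$\theta\in[0,\infty)$. Every index occurs, and different indices give
different laws. For $\theta=0,\frac12,1$ these are the GSE Tracy-Widom law,
the law of the larger of two independent rescaled GUE Tracy-Widom variables,
and the GOE Tracy-Widom law. For each index we also obtain the multi-point
limit near the origin, which is Pfaffian away from the wall.

\vspace{3mm}\noindent
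[Keywords: polynuclear growth; half space; Pfaffian Schur process;
Tracy-Widom distribution; domain of attraction]
\end{abstract}

\section{Introduction}
The fluctuations of a growing surface in the Kardar-Parisi-Zhang (KPZ) class
are sensitive to a wall. The polynuclear growth (PNG) model in a half space
is a basic example. With a source of fixed strength $\gamma$ at the origin,
the height there has GSE Tracy-Widom fluctuations for $\gamma<1$ and GOE
Tracy-Widom fluctuations for $\gamma=1$. For $\gamma>1$ it grows at a larger
speed \cite{BR2001}.

Sasamoto and Imamura \cite{SI} found the multi-point fluctuations for
$\gamma=1$ and $\gamma=0$, using the multi-layer model of \cite{PS,Jo}.
Their two computations differ in a single ingredient. This is an
antisymmetric Toeplitz matrix attached to the origin, with symbol
$(1+z)/(1-z)$ in one case and $1/z-z$ in the other. Their derivation of the
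kernel uses little more than antisymmetry. One may therefore ask which other
symbols belong to a growth model with nonnegative probabilities, and which
limit laws these models have.

Borodin and Rains \cite{BoR} extended the algebra to the symbols
$(1/z-z)g(z)g(1/z)$, leaving positivity aside. The probabilistic theory of
the resulting Pfaffian Schur process assumes that $g$ is Schur positive, that
is, of Edrei-Thoma form \cite{ASW,Ed}. It includes the crossover obtained by
tuning $\gamma$ to $1$ as time grows \cite{BBCS,BBNV}, the stationary model
\cite{BFO}, and the half-space Airy line ensembles \cite{DY,DSY,DDY}. For the
usual source, general initial profiles and the space-time limit have also
been treated \cite{CZ,Ch,DZ}. A Schur positive $g$ is meromorphic in the
plane, so its singularity at $z=1$ has integer order.

In this article we drop Schur positivity, which is more than a growth model
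needs. We treat all sources, possibly depending on the lower layers, that
obey the relation (\ref{solv}) below, and call them solvable. We show that
$g(z)=(1-z)^{-\theta}$ defines such a source for every real $\theta\ge0$. Its
scaling limit is a process $\HH^\theta$, and the two transition processes of
\cite{SI,FNH} are the cases $\theta=0,1$. At $\theta=\frac12$ one finds two
independent Airy point processes at the wall. To our knowledge the processes
$\HH^\theta$ with non-integer $\theta$ are new. We then show that the list is
complete. If the source is fixed and solvable, and the height at the origin
has a limit law under the scaling of \cite{SI}, then $g$ is analytic in the
unit disc and regularly varying at $1$, and the layers converge to some
$\HH^\theta$ in finite-dimensional distributions.

Section \ref{model} defines the model. In section \ref{sources} we construct
solvable sources and locate the zeros and poles of a general one. The scaling
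limit is computed in section \ref{scaling}, and the converse is proved in
section \ref{domains}. The last two sections contain discussions and the
conclusion.

\section{Model}
\label{model}
For partitions we write $\mu\prec\lambda$ if
$\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$. The size of $\lambda$ is
$|\lambda|$, and its number of parts is $\ell(\lambda)$. Fix $0<\alpha<1$.
The state of the surface at position $r=i-j$ and time $t=i+j-1$, where
$i\ge j\ge0$, is a partition $\lambda(i,j)$. The $k$-th layer has height
$\lambda_k(i,j)-k+1$, and $\lambda(i,0)=\emptyset$.

Away from the origin we use the rule of \cite{Jo,SI}. For $i>j\ge1$ let
$\kappa=\lambda(i-1,j-1)$, $\mu=\lambda(i,j-1)$ and $\nu=\lambda(i-1,j)$.
Then $\lambda=\lambda(i,j)$ is given by
\begin{equation}
\label{bulk}
 \lambda_1=\max(\mu_1,\nu_1)+w(i,j),\qquad
 \lambda_{k+1}=\max(\mu_{k+1},\nu_{k+1})+\min(\mu_k,\nu_k)-\kappa_k ,
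\end{equation}
where the $w(i,j)$ are independent and
$\PP[w(i,j)=k]=(1-\alpha^2)\alpha^{2k}$.

A source is a family of weights $b_\lambda\ge0$ with $b_\emptyset=1$. Given
$\mu=\lambda(i,i-1)$, it chooses $\lambda=\lambda(i,i)\succ\mu$ with
probability proportional to $b_\lambda\alpha^{|\lambda|-|\mu|}$. For
$b_\lambda=\gamma^{\lambda_1-\lambda_2+\lambda_3-\cdots}$ the nucleations
$\lambda_1-\mu_1$ are independent geometric variables with parameter
$\gamma\alpha$, and the top layer is the model of \cite{SI}.

We call the source {\it solvable} if there is a power series
$g(z)=\sum_kg_kz^k$ such that
\begin{equation}
\label{solv}
 \sum_{\lambda\succ\mu}b_\lambda z^{|\lambda|-|\mu|}
 =g(z)\sum_{\kappa\prec\mu}b_\kappa z^{|\mu|-|\kappa|}
 \qquad\text{for all }\mu .
\end{equation}
Then $g_k=b_{(k)}$. We always assume $g(\alpha)<\infty$, which is needed
already for the first step. By (\ref{solv}) all later normalizing sums are
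then finite and positive. The geometric source has $g(z)=1/(1-\gamma z)$.

The meaning of (\ref{solv}) is as follows. Take a lattice path from the
diagonal to the line $j=0$, with steps $(1,0)$ and $(0,-1)$. Give an
interlacing sequence of partitions along it the weight
$b_\lambda\alpha^{J}$, where $\lambda$ is the first partition and $J$ is the
total length of all jumps of all layers. The rule (\ref{bulk}) is a bijection
$(\kappa,w)\mapsto\lambda$ with $|\lambda|+|\kappa|=|\mu|+|\nu|+w$. It
therefore preserves this form of the measure when the path advances by one
site. Relation (\ref{solv}) says that a step at the origin does so too,
identically in $\alpha$. By induction, the partitions
$\lambda^{(n)}=\lambda(N+n,N-n)$ at time $2N-1$ have a joint law proportional
to
\begin{equation}
\label{weight}
 b_{\lambda^{(0)}}\prod_{n=0}^{N-1}\sum_\kappa
 s_{\lambda^{(n)}/\kappa}(\alpha)\,s_{\lambda^{(n+1)}/\kappa}(\alpha),
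 \qquad\lambda^{(N)}=\emptyset .
\end{equation}

We use standard facts about Schur functions \cite[Ch.~I]{Mac}, in plethystic
notation. Thus $\Omega[X]=\exp\sum_kp_k[X]/k$, and $F[X\pm z]$ is obtained
from $F$ by $p_k\mapsto p_k\pm z^k$. Put $B=\sum b_\lambda s_\lambda$. By the
branching and Pieri rules, (\ref{solv}) is equivalent to
\begin{equation}
\label{shift}
 B[X+z]=g(z)\,\Omega[zX]\,B[X].
\end{equation}
The unique solution with constant term one is
$B_g=\prod_ig(X_i)\prod_{i<j}(1-X_iX_j)^{-1}$. By the Cauchy and Littlewood
identities its Schur coefficients are
\begin{equation}
\label{tau}
 b_\lambda(g)=\sum_{\kappa:\ \kappa_{2i-1}=\kappa_{2i}}s_{\lambda/\kappa}(g),
 \qquad s_{\lambda/\kappa}(g)=\det(g_{\lambda_i-\kappa_j-i+j}).
\end{equation}
These are the functions $\tau_\lambda$ of \cite{BoR}. Solvable sources thus
correspond to the series with $g_0=1$ and $b_\lambda(g)\ge0$ for all
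$\lambda$. We call these series solvable as well.

\section{Solvable Sources}
\label{sources}
\subsection{Positivity}
We first show that the sum (\ref{tau}) can be nonnegative when its terms are
not.

\begin{proposition}
\label{mix}
For every probability measure $m$ on $[0,1]$, the series
$g(z)=\int(1-\gamma z)^{-1}m(d\gamma)$ is solvable. So is $(1-z)^{-\theta}$
for every real $\theta\ge0$.
\end{proposition}

\Remark
For $g=(1-z)^{-\theta}$ one has $s_{(1^k)}(g)=\binom\theta k$, so $g$ is
Schur positive only for integer $\theta$. The link between $b_\lambda$ and
Toeplitz Pfaffians comes from \cite[Lemma 3.1]{BoR}. The nonnegativity of the
finite Pfaffians below also follows from Johnson's theorem on convex kernels
\cite{Joh}. Our argument for it imitates the canonical form of phase-type
distributions \cite{Cu}.

\Proof
Let $\mathcal C$ be the set of absolutely convergent series
$s(z)=\sum_{k\in\mathbb Z}\hat s(k)z^k$ on $|z|=1$, with $\hat s$ real and
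odd, such that $\Pf[\hat s(l_i-l_j)]\ge0$ for all integers
$l_1>\dots>l_{2n}$. It contains $0$ and is stable under positive multiples.
It is also stable under
\[
 s\mapsto s+t\,(z-1/z)\quad(t\ge0),\qquad
 s\mapsto\frac{s}{(1-\gamma z)(1-\gamma/z)}\quad(0<\gamma<1).
\]
For the first operation, a pair with $l_i-l_j=1$ crosses no other pair of a
matching. The new Pfaffian is therefore a sum of old Pfaffians times powers
of $t$. For the second, use the minor summation formula and the fact that all
minors of $(\gamma^{k-l}1_{k\ge l})$ are nonnegative.

Each $b_\lambda(g)$ is a polynomial in the moments of $m$. We may thus assume
that $m$ has finitely many atoms $0<\gamma_1<\dots<\gamma_M<1$. Then
$g=\prod_{j<M}(1-\gamma_j'z)/\prod_{i\le M}(1-\gamma_iz)$ with
$\gamma_j<\gamma_j'<\gamma_{j+1}$. Put $\zeta=-z-1/z$ and
$e_i=\gamma_i+1/\gamma_i$. The interlacing gives
$g(z)g(1/z)=\sum_it_i/(\zeta+e_i)$ with $t_i>0$. Since $e_1>e_i$ for $i>1$
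and
\[
 \sum_{i\ge1}\frac{t_i}{\zeta+e_i}
 =\frac1{\zeta+e_1}\Big(\sum_{i\ge1}t_i
 +\sum_{i>1}\frac{t_i(e_1-e_i)}{\zeta+e_i}\Big),
\]
induction on the number of terms shows that $s=(z-1/z)g(z)g(1/z)$ lies in
$\mathcal C$.

Take $l_i=\lambda_i-i$ and $2n\ge\ell(\lambda)$. Minor summation gives
\begin{equation}
\label{sig}
 0\le\Pf[\hat s(l_i-l_j)]_{i,j=1}^{2n}=\sum_\kappa s_{\lambda/\kappa}(g),
\end{equation}
where $\kappa_1=\kappa_2\ge\dots\ge\kappa_{2n-1}=\kappa_{2n}$ are now
integers of either sign. The cells of $\lambda/\kappa$ in positive columns
form $\lambda/\kappa^+$, where $\kappa^+$ is the positive part of $\kappa$.
The other cells form a partition $\nu$ with even columns, rotated by a half
turn. If $\ell(\nu)\le2n-\ell(\lambda)$, the two pieces share no row or
column, and $s_{\lambda/\kappa}=s_{\lambda/\kappa^+}s_\nu$. In every case the
tableau formula gives
\[
 |s_{\lambda/\kappa}(g)|\le s_{\lambda/\kappa^+}(\tilde g)\,s_\nu(\tilde g),
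 \qquad\tilde g=\prod_j(1+\gamma_j'z)\Big/\prod_i(1-\gamma_iz).
\]
This is summable in $\nu$ by Littlewood's identity. As $n\to\infty$, the
right side of (\ref{sig}) therefore tends to
\[
 b_\lambda(g)\exp\sum_{k\ge1}\frac{p_k^2-p_{2k}}{2k},\qquad
 p_k=\sum_i\gamma_i^k-\sum_j(\gamma_j')^k .
\]
Hence $b_\lambda(g)\ge0$.

For $0<\theta<1$, the beta distribution with parameters $\theta,1-\theta$
gives $g=(1-z)^{-\theta}$. The remaining values follow from the case $g=1$
and the identity $b_\lambda(g/(1-z))=\sum_{\kappa\prec\lambda}b_\kappa(g)$.
\qed

\subsection{Zeros and Poles}
Next we show that part of the Edrei-Thoma theorem survives inside the unit
disc.

\begin{proposition}
\label{struct}
A solvable series with positive radius of convergence has the form
\begin{equation}
 g(z)=g_*(z)\prod_i\frac{1-x_iz}{1-z/x_i}\prod_j\frac{1+z/y_j}{1+y_jz},
\end{equation}
where $g_*$ is solvable, analytic and without zeros in $|z|<1$. Here
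$x_i,y_j\in(0,1)$ are nondecreasing sequences, possibly finite or empty, with
$\sum(1/x_i-x_i)+\sum(1/y_j-y_j)\le g_1$. If there is no $x_i$, then
\begin{equation}
\label{growth}
 \log g(e^{-\delta})=O(\delta^{-3})\qquad(\delta\downarrow0).
\end{equation}
\end{proposition}

\Remark
Treating the poles one at a time is the method of \cite{ASW}. Here a pole is
reflected in the unit circle instead of being removed.

\Proof
We start with an observation. Let $F=\sum F_kz^k$ have nonnegative
coefficients and radius of convergence $R\in(0,\infty)$. Let $P$ be a real
Laurent polynomial such that the coefficients of $FP$ are eventually
nonnegative. Then $P(R)\ge0$. Indeed, rescale so that $R=1$. For small
$\delta>0$ there are arbitrarily large $K$ with $F_K\ge e^{-\delta K/2}$, and
\[
 -Ce^{-\delta K}\le\sum_ke^{-\delta|k-K|}[z^k](FP)
 =\big(P(1)+O(\delta)\big)\sum_ke^{-\delta|k-K|}F_k
\]
uniformly in $K$. Divide by the last sum, and let $K\to\infty$ and then
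$\delta\to0$.

Put $\beta_x(z)=(1-z/x)/(1-xz)$. The Jacobi-Trudi formulas give, for large
$k$,
\[
 s_{(k,\mu)}=[z^k]\,\Omega[zX]s_\mu[X-1/z],\qquad
 s_{\mu+(1^k)}=(-1)^k[z^k]\,\Omega[-zX]s_\mu[X+1/z].
\]
Apply the linear functional $s_\lambda\mapsto b_\lambda(g)$, which sends
$\Omega[AX]=\sum_\mu s_\mu[A]s_\mu[X]$ to $B_g[A]$. From (\ref{shift}),
\[
 \Omega[-A/z]B_g[A+z]=g(z)B_{g\beta_z}[A],\qquad
 \Omega[A/z]B_g[A-z]=\frac{B_{g/\beta_z}[A]}{(1-z^2)g(z)} .
\]
With $\check g(z)=1/((1-z^2)g(-z))$ we obtain, for large $k$,
\begin{equation}
\label{rows}
 b_{(k,\mu)}(g)=[z^k]\,g(z)\,b_\mu(g\beta_z),\qquad
 b_{\mu+(1^k)}(g)=[z^k]\,\check g(z)\,b_\mu(g/\beta_{-z}).
\end{equation}
The last factors are Laurent polynomials in $z$. For $\mu=\emptyset$ the
formulas hold for all $k\ge0$, so $g$ and $\check g$ have nonnegative
coefficients.

Suppose that $g$ has radius $x_1<1$. By (\ref{rows}) and the observation,
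$g\beta_{x_1}$ is solvable. Its radius is some $x_2\ge x_1$, and its linear
coefficient is $g_1-(1/x_1-x_1)\ge0$. Repeat this as long as the radius is
less than one. Since $\sum(1/x_i-x_i)\le g_1$, either the process stops or
$x_i\to1$, and $\prod\beta_{x_i}$ converges locally uniformly in the disc.
Thus $g\prod\beta_{x_i}$ is solvable and analytic in the disc.

We may now assume that $g$ is analytic in the disc. If $\check g$ has radius
$y_1<1$, Pringsheim's theorem gives $g(-y_1)=0$. Then $g/\beta_{-y_1}$ is
analytic in the disc, and it is solvable by (\ref{rows}). Its linear
coefficient is $g_1-(1/y_1-y_1)$. The same iteration produces $g_*$.

It remains to prove (\ref{growth}). For $r<1$ put
\[
 Z_n(r)=\sum_\lambda b_\lambda r^{|\lambda|}s_\lambda(1^n)
 =g(r)^n(1-r^2)^{-n(n-1)/2}.
\]
The coefficient of $z$ in (\ref{shift}) gives
$\sum b_\lambda r^{|\lambda|-1}s_{\lambda/(1)}(1^n)=(g_1+nr)Z_n(r)$. If
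$\ell(\lambda)=n$, then $s_{\lambda/(1)}(1^n)=ns_\lambda(1^n)$ by Pieri's
rule. These partitions therefore contribute at most $(r^2+g_1/n)Z_n(r)$ to
$Z_n(r)$. If $\ell(\lambda)<n$ and $0<\eta\le1$, Weyl's dimension formula
gives
\[
 \frac{s_\lambda(1^n)}{s_\lambda(1^{n-1})}
 =\prod_{i<n}\frac{\lambda_i+n-i}{n-i}\le\eta^{-n}e^{\eta|\lambda|}.
\]
Let $\delta\le1$, $n=\lceil4(g_1+1)/\delta\rceil$ and
$re^\eta\le e^{-\delta/2}$. Then $1-r^2-g_1/n\ge\delta/4$, so that
\[
 \frac\delta4\,g(r)^n\le\eta^{-n}Z_{n-1}(re^\eta)
 \le\eta^{-n}(2/\delta)^{n^2}g(re^\eta)^{n-1}.
\]
The bounded sequence $\phi_j=\log g(e^{-\delta(1+2^{-j})/2})$ thus satisfies
\[
 \phi_j\le(1-1/n)\phi_{j+1}+C\big(j+n\log(2/\delta)\big).
\]
Iterating gives $\phi_0\le C'n^2\log(2/\delta)$, which implies
(\ref{growth}).
\qed

\section{Scaling Limit}
\label{scaling}
From now on $\alpha$ and a solvable source $g$ are fixed. As in \cite{SI} put
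\[
 a=\frac{2\alpha}{1-\alpha},\qquad
 d=\frac{\alpha^{1/3}(1+\alpha)^{1/3}}{1-\alpha},\qquad
 c=\frac{(1+\alpha)^{2/3}}{\alpha^{1/3}},\qquad\eps=\frac1{dN^{1/3}} .
\]
The scaled layers are
\begin{equation}
\label{H}
 H_{N,i}(\tau)=\eps\,(\lambda_i^{(n)}-i-aN),\qquad
 n=\lfloor cN^{2/3}\tau\rfloor,\quad\tau\ge0 .
\end{equation}
The variable of \cite{SI} corresponds to $H_{N,1}(\tau)+\tau^2$. We say that
$g$ {\it has index} $\theta\in[0,\infty)$ if it is analytic in the unit disc
and
\begin{equation}
\label{index}
 \lim_{\delta\downarrow0}\frac{g(e^{-\delta v})}{g(e^{-\delta})}=v^{-\theta}
 \qquad\text{for all }v>0.
\end{equation}

\subsection{Generating Functions}
We have no control of $g$ on or beyond the unit circle, so the usual saddle
point contours for the kernel are not available. We work instead with
\[
 Y(n,\eta)=\sum_{i\ge1}e^{\eta(\lambda_i^{(n)}-i)},\qquad\eta>0,
\]
whose moments involve only the interior of the disc. Let $x_*=x_1$ if $g$ has
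a pole in the disc, and $x_*=1$ otherwise. Note that $x_*>\alpha$. Fix
$y\in(0,1)$ smaller than every $y_j$. Let $\Gamma_\delta$ be the positively
oriented circle with diameter $[-e^{-\delta}y,\,e^{-\delta}x_*]$, and put
\[
 f_n(z)=(1-\alpha/z)^{N-n}(1-\alpha z)^{-N-n}.
\]

\begin{proposition}
\label{mom}
Let $0\le n_1\le\dots\le n_k\le N$ and $\eta_j>0$. Suppose that $\delta_0=0$,
$\delta_j-\eta_j>\delta_{j-1}$ and $e^{-\delta_k}x_*>\alpha$. With
$w_j\in\Gamma_{\delta_j}$ and $z_j=e^{\eta_j}w_j$,
\begin{align}
 \E\prod_{j=1}^kY(n_j,\eta_j)
 &=\oint\!\cdots\!\oint\prod_j\frac{dw_j}{2\pi\ii\,(z_j-w_j)}\,
 \frac{g(z_j)f_{n_j}(z_j)}{g(w_j)f_{n_j}(w_j)}\,\frac{1-z_jw_j}{1-w_j^2}
 \notag\\
 &\quad\times\prod_{i<j}
 \frac{(z_i-z_j)(w_i-w_j)}{(z_i-w_j)(w_i-z_j)}\cdot
 \frac{(1-z_iw_j)(1-w_iz_j)}{(1-z_iz_j)(1-w_iw_j)} .
\label{moment}
\end{align}
\end{proposition}

\Remark
Formulas of this type are known for positive specializations \cite{BBC,Gh}.
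Laplace transforms of correlation functions are used at the edge in
\cite{BG,Ahn}. In each of the last two fractions, the numerator minus the
denominator equals $(z_i-w_i)(z_j-w_j)$. We refer to these fractions as the
cross factors.

\Proof
Let $z=e^\eta w$. The operator
\[
 \mathsf D_\eta F=[w^0]\,\Omega[(z-w)X]\,F[X+1/w-1/z]
\]
has eigenvalue $(e^\eta-1)\sum_ie^{\eta(\lambda_i-i)}$ on $s_\lambda$. It is
the free field form of the Macdonald operator at $q=t$ \cite{AMOS}; see also
\cite{Ok}. The transfer operator in (\ref{weight}) is
$\mathsf TF=\Omega[\alpha X]F[X+\alpha]$. Up to the factors $e^{\eta_j}-1$,
the unnormalized expectation is therefore the value of the functional
$s_\lambda\mapsto b_\lambda$ on
\[
 \mathsf T^{n_1}\mathsf D_{\eta_1}\mathsf T^{n_2-n_1}\cdots
 \mathsf D_{\eta_k}\mathsf T^{N-n_k}1 .
\]
The operator $\mathsf T$ maps $\Omega[AX]$ to
$\Omega[\alpha A]\Omega[(A+\alpha)X]$. Before the constant term is taken,
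$\mathsf D_\eta$ maps it to $\Omega[A(1/w-1/z)]\Omega[(A+z-w)X]$. At the end
the functional gives $B_g[N\alpha+\sum_j(z_j-w_j)]$, where $N\alpha$ stands
for $N$ copies of $\alpha$. Collecting the factors gives (\ref{moment}) times
the total weight $g(\alpha)^N(1-\alpha^2)^{-N(N-1)}$. This is an identity of
power series in $\alpha$, with small nested circles around $0$ as contours.

For small $\alpha$ these circles can be deformed to the $\Gamma_{\delta_j}$,
by Proposition \ref{struct}. The result is analytic in $\alpha$ near the
interval $[0,e^{-\delta_k}x_*)$. The unnormalized expectation has nonnegative
coefficients, so Pringsheim's theorem extends the identity to this interval.
\qed

\medskip
Put $\chi(\zeta)=e^{-\zeta}g'(e^{-\zeta})/g(e^{-\zeta})$. If $x_*=1$, this
function is nonnegative and nonincreasing on $(0,\infty)$, because $g_k\ge0$.

\begin{lemma}
\label{bounds}
Assume $x_*=1$. Let $\delta$ be small, $0\le\eta\le\delta/4$,
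$w\in\Gamma_\delta$, $z=e^\eta w$ and $w_0=e^{-\delta}$. With $C$ depending
only on $\alpha$ and $y$,
\begin{align}
\label{fb}
 \left|\frac{f_n(z)}{f_n(w)}\right|
 &\le\frac{f_n(e^\eta w_0)}{f_n(w_0)}\,e^{-N\eta|w-w_0|^2/C},\\
\label{gb}
 \left|\frac{g'(z)}{g(z)}\right|
 &\le C\chi(\delta/2)\Big(1+\frac{|w-w_0|^2}{\delta^2}\Big).
\end{align}
\end{lemma}

\Proof
Let $t=1-e^{-\eta}$. The ratio $f_n(z)/f_n(w)$ is a product of $2N$ factors
$1+t\zeta$, with $\zeta=\alpha/(w-\alpha)$ or $\zeta=\alpha z/(1-\alpha z)$.
In both cases $\zeta$ runs over a circle with real center $\zeta_c$ and
radius $R$, whose rightmost point $\zeta_0$ corresponds to $w_0$. Now
(\ref{fb}) follows from
\[
 |1+t\zeta|^2=(1+t\zeta_0)^2-t(1+t\zeta_c)|\zeta-\zeta_0|^2/R .
\]

By Proposition \ref{struct}, $U=\log g(e^{-\delta/2})-\log|g|$ is harmonic
inside $\Gamma_{\delta/2}$. It is nonnegative there, and
$U(w_0)\le\frac\delta2\chi(\delta/2)$. Both $z$ and $w_0$ are at distance at
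least $\delta/C$ from $\Gamma_{\delta/2}$. Harnack's inequality in a disc
gives $U(z)\le C(1+|z-w_0|^2/\delta^2)U(w_0)$. Finally
$|g'/g|=|\nabla U|\le CU/\delta$ at $z$.
\qed

\medskip
We also need the Taylor expansion
\begin{equation}
\label{taylor}
 \log\frac{f_n(e^{-\zeta})}{f_n(1)}
 =-aN\zeta+\frac{nd^2}{c}\zeta^2-\frac{Nd^3}3\zeta^3
 +O(n|\zeta|^4+N|\zeta|^5),
\end{equation}
which may be differentiated in $\zeta$.

\subsection{Near the Origin}
Call $g$ {\it tempered} if $x_*=1$ and $\delta\chi(\delta)$ is bounded as
$\delta\downarrow0$. A series with an index is tempered, since
$\frac\delta2\chi(\delta)\le\log(g(e^{-\delta/2})/g(e^{-\delta}))$.

For tempered $g$, the functions $G_\eps(v)=g(e^{-\eps v})/g(e^{-\eps})$ are
locally bounded in $\re v>0$ as $\eps\downarrow0$. Let $\GG$ be the set of
their limit points. Consecutive values of $\eps=1/(dN^{1/3})$ have ratio
tending to one, so every limit point is reached along such values. The set
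$\GG$ is closed and invariant under $G\mapsto G(r\,\cdot)/G(r)$ for $r>0$.
Its elements are Laplace transforms of positive measures on $[0,\infty)$. By
Hurwitz's theorem and (\ref{gb}), they have no zeros and satisfy
\begin{equation}
\label{Gb}
 |G'(v)/G(v)|\le C|v|^2/(\re v)^3 .
\end{equation}
Hence there is $\sigma_*>0$ such that, for all $G\in\GG$ and $p>0$,
\begin{equation}
\label{Gb2}
 \Big|\log\frac{G(u)}{G(u+p)}\Big|\le\frac p2\big(1+(\im u)^2\big)
 \qquad(\re u\ge\sigma_*).
\end{equation}

Set $E_\tau(u)=G(u)e^{\tau u^2-u^3/3}$ and
$(\zeta_1,\dots,\zeta_{2k})=(u_1,-v_1,\dots,u_k,-v_k)$. By Schur's Pfaffian
identity we may define
\begin{equation}
\label{J}
 \JJ=\prod_{j=1}^k\frac{E_{\tau_j}(u_j)}{2v_jE_{\tau_j}(v_j)}
 \prod_{l<l'}\frac{\zeta_{l'}-\zeta_l}{\zeta_{l'}+\zeta_l}
 =\prod_{j=1}^k\frac{E_{\tau_j}(u_j)}{2v_jE_{\tau_j}(v_j)}\,
 \Pf\Big[\frac{\zeta_{l'}-\zeta_l}{\zeta_{l'}+\zeta_l}\Big]_{l,l'=1}^{2k}.
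\end{equation}
All vertical lines below are oriented upwards.

\begin{proposition}
\label{sub}
Let $g$ be tempered, and let $G_\eps\to G$ along a sequence of $N$. Along this
sequence each $H_{N,i}(\tau)$ is tight. Any joint limit $\HH_i(\tau)$, for
$i\ge1$ and $\tau$ in a finite set, satisfies
\begin{equation}
\label{lim}
 \E\sum_{i_1,\dots,i_k}\prod_{j=1}^ke^{p_j\HH_{i_j}(\tau_j)}
 =\int\JJ\,\prod_{j=1}^k\frac{dv_j}{2\pi\ii},\qquad u_j=v_j-p_j,
\end{equation}
for $\tau_1\le\dots\le\tau_k$ in that set and $p_j>0$. The contours are
vertical lines with $\sigma_*\le\re u_1<\re v_1<\re u_2<\cdots$.

The formula also holds with the sum restricted to distinct pairs
$(i_j,\tau_j)$, if the ordering of the lines is replaced by
$\sigma_*\le\re u_i<\re v_j$ when $\tau_i=\tau_j$, and $\re v_i<\re u_j$ when
$\tau_i<\tau_j$.
\end{proposition}

\Remark
If $G$ is a power, the condition $\re u_j\ge\sigma_*$ can be relaxed to
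$\re u_j>0$. In general, taking all $\re u_j=\sigma_*$ and using (\ref{Gb2})
gives, uniformly in $G\in\GG$,
\begin{align}
\label{M1}
 M_G(p):=\E\sum_ie^{p\HH_i(0)}&\le Cp^{-3/2}&&(0<p\le1),\\
\label{M2}
 \E\sum_{i\ne j}e^{p(\HH_i(0)+\HH_j(0))}&\le e^{2p^3/3+Cp^2}&&(p\ge1/2).
\end{align}

\Proof
In (\ref{moment}) take $\eta_j=\eps p_j$, $\delta_j=\eps\sigma_j$ and
$w_j=e^{-\eps v_j}$, with $\sigma_j$ large and well separated. Multiply by
$\prod e^{-\eta_jaN}$. By (\ref{taylor}) the integrand converges pointwise to
$\JJ$. The cross factors and $(1-z_jw_j)/(1-w_j^2)$ are bounded. Put
$\rho_j=|w_j-e^{-\delta_j}|/\eps$. Lemma \ref{bounds} bounds the normalized
ratio of $gf_{n_j}$ by a constant times
\[
 \exp\big(-p_j\rho_j^2/C+Cp_j\rho_j^2/\sigma_j^3\big),
\]
where $C$ does not depend on $\sigma_j$. For large $\sigma_j$ dominated
convergence applies. Thus all mixed moments of
$S_N(\tau,p)=\sum_ie^{pH_{N,i}(\tau)}$ converge to the integrals (\ref{lim}).
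The lines may then be shifted, by (\ref{Gb2}).

The first moments show that the point processes $\{H_{N,i}(\tau)\}_i$ are
vaguely tight and that no point escapes to $+\infty$. The points outside
$[-A,A]$ contribute at most $e^{-pA/2}(S_N(\tau,p/2)+S_N(\tau,3p/2))$ to
$S_N(\tau,p)$. So $S_N$ converges in law together with the point process, and
uniform integrability gives (\ref{lim}) for any limit.

Let $S(\tau,p)$ be the limiting sum. Rescale $v_j$ by $p^{-1/2}$ in
(\ref{lim}) for $k=1,2$, and use (\ref{Gb}). This shows that
$p^{3/2}S(\tau,p)\to(4\pi)^{-1/2}$ in $L^2$ as $p\to0$. Hence the limit has
infinitely many points, and the ordered points converge jointly.

For the last assertion, consider the indices with a common value of $\tau$.
Bring their contours to the new position one at a time, in increasing order.
When $u_l$ moves to the left, it meets only the simple poles $u_l=v_j$ with
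$j<l$. By the Pfaffian form of (\ref{J}), the residue is the function $\JJ$
in which $(u_j,v_j)$ and $(u_l,v_l)$ are replaced by the single pair
$(u_j,v_l)$. Its exponent is $p_j+p_l$. On the side of the sums, a free index
$i_l$ is either distinct from the earlier ones or equal to one $i_j$, and in
the latter case the exponents add. The two recursions agree, and induction on
$k$ finishes the proof.
\qed

\medskip
We can now describe the limit. For $G(u)=u^{-\theta}$ put
\[
 A_{\tau,\xi}(u)=u^{-\theta}e^{-u^3/3+\tau u^2+\xi u},\qquad
 \tilde A_{\tau,\xi}(v)=\tfrac12v^{\theta-1}e^{v^3/3-\tau v^2-\xi v}.
\]

\begin{theorem}
\label{main}
Let $g$ be solvable with index $\theta$. Then
$(H_{N,i}(\tau))_{i\ge1,\tau\ge0}$ converges in finite-dimensional
distributions to a process $\HH^\theta$ which depends only on $\theta$. At
positions $0<\tau_1<\dots<\tau_m$ its points form a Pfaffian process with
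kernel
\begin{equation}
 \KK^\theta(\tau,\xi;\tau',\xi')=
 \begin{bmatrix}
 \mathcal I(\tau,\xi;\tau',\xi')&\mathcal S(\tau,\xi;\tau',\xi')\\
 -\mathcal S(\tau',\xi';\tau,\xi)&\mathcal D(\tau,\xi;\tau',\xi')
 \end{bmatrix},
\end{equation}
where
\begin{align}
 \mathcal I(\tau,\xi;\tau',\xi')&=\iint\frac{du\,du'}{(2\pi\ii)^2}\,
 \frac{u'-u}{u'+u}\,A_{\tau,\xi}(u)A_{\tau',\xi'}(u'),\\
\label{S}
 \mathcal S(\tau,\xi;\tau',\xi')&=\iint\frac{du\,dv'}{(2\pi\ii)^2}\,
 \frac{v'+u}{v'-u}\,A_{\tau,\xi}(u)\tilde A_{\tau',\xi'}(v'),\\
 \mathcal D(\tau,\xi;\tau',\xi')&=\iint\frac{dv\,dv'}{(2\pi\ii)^2}\,
 \frac{v'-v}{v'+v}\,\tilde A_{\tau,\xi}(v)\tilde A_{\tau',\xi'}(v').
\end{align}
The contours are $\re u=\tau-\delta$, $\re u'=\tau'-\delta$,
$\re v=\tau+\delta$ and $\re v'=\tau'+\delta$, with $\delta>0$ small. In
particular,
\begin{multline}
\label{fred}
 \lim_{N\to\infty}\PP[H_{N,1}(\tau_j)\le s_j,\ 1\le j\le m]\\
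 =\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{j_1,\dots,j_k=1}^m
 \int_{\xi_l>s_{j_l}}
 \Pf\big[\KK^\theta(\tau_{j_l},\xi_l;\tau_{j_{l'}},\xi_{l'})\big]_{l,l'=1}^k
 \,d^k\xi .
\end{multline}
\end{theorem}

\Remark
By Proposition \ref{mix} every $\theta\ge0$ occurs. The sources $g=1$ and
$g=1/(1-z)$ are those of \cite{SI}. Hence $\HH_1^\theta(\tau)+\tau^2$ is the
top curve of the symplectic-unitary transition for $\theta=0$, and of the
orthogonal-unitary transition for $\theta=1$. The usual heat kernel term is
contained in (\ref{S}) through the order of the contours.

\Proof
Here $\GG=\{v^{-\theta}\}$. Formula (\ref{lim}) gives the Laplace transforms
of the moment measures of any limit point, and so determines these measures.
To see that they determine the law, take all $\tau_j=\tau$, $p_j=p=1/k$ and
$\re u_j=1+2jp$. The part of $\JJ$ coupling $i<j$ is
\[
 \Big(1-\frac{p^2}{(u_i-u_j)^2}\Big)^{-1}
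 \Big(1-\frac{p^2}{(u_i+v_j)^2}\Big)^{-1},
\]
and the product of these has modulus at most $C^k$. Each remaining integral
is $O(p^{-3/2})$. The number of points above any fixed level thus has $k$-th
moment at most $C^kk^{3k/2}$. Carleman's criterion for the Stieltjes moment
problem now applies to every nonnegative compactly supported linear
statistic. So the limit is unique.

For positive $\tau_j$ and small $p_j$, the lines $\re u_j=\tau_j-p_j/2$ and
$\re v_j=\tau_j+p_j/2$ are allowed in the second part of Proposition
\ref{sub}. On them $\JJ$ is a Schwartz function of $2k$ independent
variables. By (\ref{J}),
\[
 \Pf[\KK^\theta(\tau_i,\xi_i;\tau_j,\xi_j)]
 =\int\JJ\,e^{\sum_j\xi_j(u_j-v_j)}\prod_j\frac{du_j\,dv_j}{(2\pi\ii)^2}.
\]
Integrating against $e^{\sum p_j\xi_j}d^k\xi$ sets $u_j=v_j-p_j$, by Fourier
inversion. The Pfaffian therefore has the same Laplace transform as the
factorial moment measure, and is its density. Finally, Hadamard's inequality
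bounds it by $C^kk^{k/2}e^{-2\delta\sum\xi_j}$. This justifies the
inclusion-exclusion series (\ref{fred}).
\qed

\subsection{At the Origin}
Let $F^{(\theta)}$ be the distribution function of $\HH_1^\theta(0)$. Let
$F_1,F_2,F_4$ be the Tracy-Widom distributions, normalized as in
\cite{BR2001,SI}.

\begin{theorem}
\label{laws}
One has
\begin{equation}
 F^{(0)}(s)=F_4(s),\qquad F^{(1/2)}(s)=F_2(2^{-2/3}s)^2,\qquad
 F^{(1)}(s)=F_1(s).
\end{equation}
The points $2^{-2/3}\HH_i^{1/2}(0)$ form the union of two independent Airy
point processes. For every $\theta>0$,
\begin{equation}
\label{tail}
 1-F^{(\theta)}(s)\sim
 \frac{s^{\frac{3\theta}2-\frac94}}{4\sqrt\pi\,\Gamma(\theta)}\,
 e^{-\frac23s^{3/2}}\qquad(s\to\infty).
\end{equation}
The laws $F^{(\theta)}$, $\theta\ge0$, are pairwise distinct.
\end{theorem}

\Remark
The two Airy processes arise in the proof as the two edges of one GUE matrix.
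Singular values of complex antisymmetric matrices play the corresponding role
for $\theta=0$ \cite{FR}.

\Proof
For $\theta=0,1$ we may use the geometric sources, whose limit laws at the
origin are $F_4$ and $F_1$ \cite{BR2001}.

For $\theta=\frac12$, integrate over $N\times N$ Hermitian matrices
$\mathsf M$ to get
\[
 Z(t)=\int e^{-\Tr(\mathrm{diag}(t)\mathsf M^2)}d\mathsf M
 =\mathrm{const}\prod_it_i^{-1/2}\prod_{i<j}(t_i+t_j)^{-1}.
\]
Let $\Delta$ be the Vandermonde determinant, and let $T_i$ replace $t_i$ by
$t_i-\eta$. By the Harish-Chandra--Itzykson--Zuber formula, the operator
$\Delta(t)^{-1}\sum_iT_i\,\Delta(t)$ inserts $\Tr e^{\eta\mathsf M^2}$ into
the integral. It multiplies a function
$\prod_i\phi(t_i)\prod_{i<j}(t_i+t_j)^{-1}$ by
\[
 \oint\frac{dv}{2\pi\ii}\,\frac{u+v}{2v\eta}\,\frac{\phi(u)}{\phi(v)}
 \prod_i\frac{(u-t_i)(v+t_i)}{(v-t_i)(u+t_i)},\qquad u=v-\eta,
\]
where the contour is clockwise and encloses only the poles $t_i$. Under the
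integral the result has the same product form, so we can iterate and then set
$t_i=1$.

For the GUE with density proportional to $e^{-\Tr\mathsf M^2}$, this shows
that $\E\prod_j\Tr e^{\eta_j\mathsf M^2}$ is the integral of $\JJ$ with
$E(u)=u^{-1/2}((1-u)/(1+u))^N$ and $v_j-u_j=\eta_j$. Let
$\eps'=(2N)^{-1/3}$ and $\eta_j=\eps'p_j$. As contours we may take the
circles $|v_j-1|=1-\eps'\sigma_j$, with large, increasing and well separated
$\sigma_j$. Now
\[
 N\log\frac{1-\eps'u}{1+\eps'u}=-2N\eps'u-\frac{u^3}3+o(1).
\]
The argument for (\ref{fb}), applied to the factors $1+\eta/(1-v)$ and
$1+\eta/(1+u)$, gives Gaussian domination. Hence the points $\eps'(\xi_i-2N)$,
where $\xi_i$ are the eigenvalues of $\mathsf M^2$, have the limiting moments
(\ref{lim}) with $G(v)=v^{-1/2}$ and $\tau_j=0$. As before, they converge in
law to $\{\HH_i^{1/2}(0)\}$.

On the other hand, the $\xi_i$ are distributed as the union of two
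independent Laguerre unitary ensembles, of sizes
$\lceil N/2\rceil,\lfloor N/2\rfloor$ and with weights $x^{\mp1/2}e^{-x}$
\cite{Fo2,EL}. After centering at $2N$ and dividing by $2N^{1/3}$, each of
them tends to the Airy point process \cite{Fo1}. This proves the claims for
$\theta=\frac12$.

We turn to the tail. The moments (\ref{lim}) are continuous in $\tau$, so
$\HH^\theta(\tau)\to\HH^\theta(0)$ in law as $\tau\downarrow0$. Integrate
$\mathcal S(\tau,\xi;\tau,\xi)$ over $\xi>s$, bend the $u$ contour into the
directions $\pm2\pi/3$, and let $\tau\downarrow0$. The number $n_s$ of points
above $s$ at the origin satisfies
\[
 \E n_s=\iint\frac{du\,dv}{(2\pi\ii)^2}\,\frac{v+u}{(v-u)^2}\,
 A_{0,s}(u)\tilde A_{0,s}(v),
\]
where the $u$ contour passes between $0$ and the $v$ line. Put $u=u'/s$ and
$v=\sqrt s+\ii ts^{-1/4}$. Dominated convergence and Hankel's formula give
\[
 \E n_s=\Big(\frac1{\Gamma(\theta)}+o(1)\Big)s^{\theta-1}\cdot
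 \frac{s^{\theta/2-1}}2\cdot\frac{e^{-\frac23s^{3/2}}}{2\sqrt\pi s^{1/4}} .
\]
By (\ref{M2}) with $p=\sqrt s$, we have
$\E n_s(n_s-1)\le e^{-\frac43s^{3/2}+Cs}$. This proves (\ref{tail}). The same
estimate, with $1/\Gamma(0)=0$, distinguishes $\theta=0$ from the other
values.
\qed

\section{Domains of Attraction}
\label{domains}
In this section we show that there are no other limits. The hypothesis
concerns only the top layer at one point.

\begin{theorem}
\label{conv}
Fix $0<\alpha<1$ and a solvable source $g$ with $g(\alpha)<\infty$.
\begin{enumerate}
\item[(a)] The sequence $H_{N,1}(0)$ is tight if and only if $g$ is tempered.
\item[(b)] It converges in distribution if and only if $g$ has an index
$\theta\in[0,\infty)$. The limit law is then $F^{(\theta)}$.
\end{enumerate}
\end{theorem}

\Remark
The two conditions differ. Every mixture in Proposition \ref{mix} is
tempered, because $\chi(\delta)\le1/(e^\delta-1)$. Let $m$ put mass $2^{-j}$
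at $1-4^{-j}$ for $j\ge1$. Then $\GG$ contains a multiple of
$\sum_{j\in\mathbb Z}2^{-j}/(v+4^{-j})$, which is not a power. For this
source the scaled height is tight but has no limit law.

\Proof
The ``if'' parts are Proposition \ref{sub} and Theorem \ref{main}. Assume
that $H_{N,1}(0)$ is tight. We prove the ``only if'' parts in three steps.

\medskip\noindent
{\it Step 1: there is no pole.}
Suppose that $x=x_1<1$ is a pole of order $m$. The function
$\phi(w)=\alpha/(w-\alpha)+\alpha w/(1-\alpha w)$ has negative derivative on
$(\alpha,1)$, and $\phi(1)=a$. Hence $\phi(x)>a$ and $b=-x\phi'(x)>0$. Take
$\eta=N^{-1/2}$ and $\tilde Y=e^{-\eta N\phi(x)}Y(0,\eta)$.

In (\ref{moment}) for $k=1,2$, move $w_1$ out to $\Gamma_{-2\delta}$ and then
$w_2$ out to $\Gamma_{-\delta}$, with a small fixed $\delta>0$. Write
$w_j=xe^{-\eta v_j}$. The poles that are crossed lie inside the circles
$|v_j|=2j$. On the large circles $|f_0(z)/f_0(w)|$ is maximal at the positive
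real point, as in the proof of (\ref{fb}). Since $\phi$ decreases, any term
involving a large circle is $O(e^{-\sqrt N/C})$. On the small circles the
cross factors are bounded, and each single-variable factor converges
uniformly to $(v/(v-1))^me^{b(v-1/2)}dv/2\pi\ii$. Thus
\[
 \E\tilde Y\to\operatorname*{Res}_{v=1}\frac{v^me^{b(v-1/2)}}{(v-1)^m}>0,
 \qquad\E\tilde Y^2=O(1).
\]
We have $Y(0,\eta)\le e^{\eta\lambda_1^{(0)}}/\eta$. By the Paley-Zygmund
inequality, $\lambda_1^{(0)}\ge N\phi(x)-C\sqrt N\log N$ with probability
bounded away from zero. This contradicts tightness.

\medskip\noindent
{\it Step 2: $g$ is tempered.}
Suppose that $\delta'\chi(\delta')\to\infty$ along a sequence $\delta'\to0$.
By (\ref{growth}), $\chi(\delta)=O(\delta^{-4})$. So there is a least $j\ge1$
with $\chi(4^{-j}\delta')\le4^5\chi(4^{1-j}\delta')$. Put
$\delta=4^{-j}\delta'$. Then
\[
 \Theta:=\delta\chi(\delta)\ge\tfrac14\delta'\chi(\delta')\to\infty,\qquad
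 \chi(4\delta)\ge4^{-5}\chi(\delta).
\]
By (\ref{gb}) we may assume that $\chi(\delta v)/\chi(\delta)$ converges
locally uniformly in $\re v>2$ to a function $\bar\chi$ with
$|\bar\chi(v)|\le C|v|^2/(\re v)^2$. On $(2,\infty)$ it is nonnegative and
nonincreasing, and $\bar\chi(4)>0$.

Fix $T>0$ and look at the time $N=\lfloor T\chi(\delta)/(d^3\delta^2)\rfloor$.
Define
\[
 L_N(p)=\frac1\Theta\sum_ie^{p(\lambda_i^{(0)}-i-aN)/\chi(\delta)},\qquad
 R(v)=Tv^2+\bar\chi(v).
\]
Use (\ref{moment}) for $k=1,2$, with $\eta_j=p\delta/\Theta$,
$\delta_j=j\sigma\delta$ and $w_j=e^{-\delta v_j}$. The cross factors and
$(1-z_jw_j)/(1-w_j^2)$ tend to one uniformly. By (\ref{taylor}), the
normalized ratio of $gf_0$ tends to $e^{pR(v_j)}$. With
$\rho_j=|w_j-e^{-\delta_j}|/\delta$, Lemma \ref{bounds} bounds this ratio by
a constant times $\exp(-pT\rho_j^2/C+Cp\rho_j^2/\sigma^2)$. For large
$\sigma$ we conclude that
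\begin{equation}
\label{lln}
 L_N(p)\to L(p)=\frac1p\int_{\re v=\sigma}\frac{dv}{2\pi\ii}\,e^{pR(v)}
 \qquad\text{in }L^2 .
\end{equation}
We take $\sigma$ so large that also $|\bar\chi(v)|\le T|v|^2/2$ for
$\re v\ge\sigma$.

The ratio $\chi(\delta)/N^{1/3}$ is of order $\Theta^{2/3}$. Tightness thus
implies that $(\lambda_1^{(0)}-aN)/\chi(\delta)\to0$ in probability. Hence
$L$ is nonnegative and nonincreasing. Also $L(p)=O(p^{-3/2})$ as $p\to0$. It
follows that
\[
 W(\xi)=\int_0^\infty p\,e^{-p\xi}L(p)\,dp
\]
is nonnegative and analytic on $(0,\infty)$. For $\xi>2T\sigma^2$, formula
(\ref{lln}) gives $W(\xi)=\int\frac{dv}{2\pi\ii}(\xi-R(v))^{-1}$. By
Rouch\'e's theorem, $\xi-R$ has exactly one zero in $\re v>\sigma$, as does
$\xi-Tv^2$. Closing the contour to the right, we find
\[
 W(R(v))\,R'(v)=1
\]
for large real $v$. Since $R>0$ on $(2,\infty)$, the identity holds on this
whole interval by analytic continuation. So $2Tv+\bar\chi'(v)>0$ there.

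The function $\bar\chi$ does not depend on $T$. Letting $T\to0$ gives
$\bar\chi'\ge0$, so $\bar\chi$ equals the positive constant $\bar\chi(4)$.
But then $L(p)=(4\pi Tp^3)^{-1/2}e^{p\bar\chi(4)}$, which increases for large
$p$. This contradiction proves (a).

\medskip\noindent
{\it Step 3: a limit law forces an index.}
Suppose that $H_{N,1}(0)$ converges in distribution to $F$, and put
$M(p)=\int e^{ps}dF(s)$. For every $G\in\GG$, the top point $\HH_1(0)$ in
Proposition \ref{sub} has law $F$. Since
$e^{p\HH_i}\le e^{p(\HH_1+\HH_i)/2}$, the bounds (\ref{M1}) and (\ref{M2})
give
\begin{equation}
\label{diff}
 0\le M_G(p)-M(p)\le Cp^{-3/2}e^{p^3/12+Cp^2}\qquad(p>0,\ G\in\GG).
\end{equation}

We recover $G$ by a Laplace transform in time. Let
$G^T(v)=G(T^{-1/3}v)/G(T^{-1/3})$, which lies in $\GG$, and let
$Q(u)=u^2+u+\frac13$. Rescaling (\ref{lim}) gives
\[
 M_{G^T}(T^{1/3})=\int\frac{du}{2\pi\ii}\,
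 \frac{Q'(u)}{2(u+1)}\,\frac{G(u)}{G(u+1)}\,e^{TQ(u)} .
\]
By (\ref{Gb}) and (\ref{Gb2}), the contour can be moved to the two rays
leaving $1$ in the directions $\pm\pi/3$. On and to the right of them,
$G(u)/G(u+1)$ is bounded. Multiply by $e^{-TQ(u_0)}$ with $u_0$ large and
real, integrate over $T>0$, and take the residue at $u=u_0$. Writing $u$ for
$u_0$, we get
\begin{equation}
\label{recover}
 \frac{G(u)}{G(u+1)}=2(u+1)\int_0^\infty e^{-TQ(u)}M_{G^T}(T^{1/3})\,dT .
\end{equation}
By Landau's theorem, the Laplace transform of a positive measure converges up
to its first real singularity. Hence (\ref{recover}) holds for all $u>0$.

Let $\Psi(u)$ be the right side of (\ref{recover}) with $M$ in place of
$M_{G^T}$. It does not depend on $G$. Since $Q(u)=(u+\frac12)^2+\frac1{12}$,
the estimate (\ref{diff}) shows that
\begin{equation}
\label{key}
 \frac{G(u)}{G(u+1)}=\Psi(u)+\mathcal E_G(u)\qquad(u>0),
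\end{equation}
where $\mathcal E_G$ is analytic on $(-\frac12,\infty)$ and is bounded on
$[-\frac14,1]$ uniformly in $G\in\GG$.

Suppose first that $\Psi(0+)=\infty$. Apply (\ref{key}) to $G$ and to
$G(r\,\cdot)/G(r)$. As $u\downarrow0$ we get $G(u)\sim\Psi(u)$ and
$G(ru)\sim G(r)\Psi(u)$. Therefore
\[
 G(r)=\lim_{u\downarrow0}\frac{\Psi(ru)}{\Psi(u)} .
\]
So $\GG$ has a single element, and this element is multiplicative. Being
continuous and nonincreasing, it is $r^{-\theta}$ for some $\theta\ge0$.

Suppose next that $\Psi(0+)<\infty$. Then $G(0+)<\infty$ for each $G\in\GG$,
and $G(r\,\cdot)/G(r)\to1$ as $r\to0$. Thus $1\in\GG$, and (\ref{key}) for
this element continues $\Psi$ analytically to $(-\frac12,\infty)$. Now write
any $G\in\GG$ as $\int e^{-vx}\nu(dx)$. By (\ref{key}) and Landau's theorem,
the integral converges at $v=-\frac14$, and $G(-\frac14)\le CG(\frac34)$ with
$C$ independent of $G$. Applied to $G(r\,\cdot)/G(r)$, this gives
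\[
 \int e^{rx/4}\nu(dx)\le CG(3r/4)\le CG(0+)\qquad\text{for all }r>0 .
\]
Hence $\nu$ is concentrated at $0$, and $\GG=\{1\}$.

In both cases $\GG=\{v^{-\theta}\}$, which is (\ref{index}).
\qed

\section{Discussions}
The family $F^{(\theta)}$ has a different origin from the GSE-GOE crossover
of \cite{BR2001,BBCS,DY}. There the source is tuned with $N$, and in our
notation $G(v)$ is proportional to $1/(v+\varpi)$. A change of the time scale
changes $\varpi$ unless it is $0$ or $\infty$. Here the source is fixed, and
each $G(v)=v^{-\theta}$ is invariant under such a change.

For a general solvable source, the top layer has the usual bulk dynamics with
independent geometric nucleations. Its nucleations at the origin, however,
depend on the lower layers, so the top layer alone need not be Markov. Our
results therefore do not conflict with the universality of the half-space
directed landscape \cite{DZ,Ch}. They also say nothing about independent
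non-geometric nucleations at the origin.

Some questions remain. Proposition \ref{struct} gives necessary conditions
for solvability, and we have not parametrized the possible factors $g_*$. We
have proved convergence in finite-dimensional distributions only. Finally,
Theorem \ref{laws} expresses $F^{(\theta)}$ through Painlev\'e II at
$\theta=0,\frac12,1$, and we do not know a differential equation for general
$\theta$.

\section{Conclusion}
We have determined the limit laws of the half-space multi-layer PNG model for
all fixed solvable sources, under the scaling (\ref{H}). The height at the
origin converges exactly when the source has an index in the sense of
(\ref{index}), and every index $\theta\ge0$ is realized. The multi-point limit
away from the wall is given by (\ref{fred}). The symplectic and orthogonal
cases of Sasamoto and Imamura are the points $\theta=0$ and $\theta=1$ of this
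half line. Midway between them, the layers at the wall form two independent
GUE edges.

\end{document}
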